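# Exactness of the Scholtes stationarity system for pessimistic bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation methods for pessimistic bilevel programs are analyzed on the premise that a nonconvex inner maximization is solved globally. They are implemented by solving a square system of first-order equations that contains no such requirement. We prove that, for the Scholtes relaxation, this system is nevertheless exact in the limit. Let the data be real analytic, the follower's problem convex with a Slater point and explicit bounds, the leader's feasible set compact and regular, and the leader's objective concave in the follower's variable. Then the system is solvable for all small relaxation and smoothing parameters. Up to an error that vanishes at a Hölder rate, the objective value at *every* solution bounds the true worst-case cost, and the smallest of these values is the pessimistic optimal value. No semicontinuity, uniqueness, error bound or complementarity-tailored constraint qualification is assumed. The theorem fails for each of the other four classical relaxations, and it fails for $C^\infty$ data.

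## 1 Introduction

This paper concerns the pessimistic bilevel program

$$
\varphi^*:=\inf_{x\in X}\varphi_p(x),\qquad \varphi_p(x):=\max_{y\in S(x)}F(x,y), \tag{P}
$$

where

$$
X:=\{x\in\mathbb R^n\mid G(x)\le0\},\quad Y(x):=\{y\in\mathbb R^m\mid g(x,y)\le 0\},\quad S(x):=\operatorname*{argmin}_{y\in Y(x)}f(x,y).
$$

The maps $G$ and $g$ have $p$ and $q$ components. Four hypotheses are in force throughout:

- **(H1)** $F$ and $G$ are $C^2$, and $f$ and $g$ are $C^3$.
- **(H2)** For each $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex, and $g(x,y)<0$ for some $y$.
- **(H3)** $X$ is nonempty and compact, and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at each of its points.
- **(H4)** For $x\in X$ and $y\in Y(x)$, the inequality $\nabla_yg(x,y)d\le0$ implies $d=0$.

Hypothesis (H4) involves all constraints, active or not. It holds whenever $g$ includes lower and upper bounds on $y$, and such bounds can be added if the sets $Y(x)$ are uniformly bounded. The main theorem uses two further hypotheses:

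- **(H5)** $f$ and $g$ are real analytic, and each of $F,G_1,\dots,G_p$ is real analytic or semialgebraic.
- **(H6)** $F(x,\cdot)$ is concave for each $x\in X$.

Even under all six, $\varphi_p$ may be discontinuous and $\varphi^*$ may not be attained.

Put $L(x,y,u):=f(x,y)+u^\top g(x,y)$, $\mathcal L:=\nabla_yL$ and $s:=-g(x,y)$. For $t\ge0$, let

$$
\mathcal D^t(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ s\ge0,\ u_is_i\le t\ \ \forall i\},\qquad \psi^t(x):=\max_{(y,u)\in\mathcal D^t(x)}F(x,y).
$$

Minimizing $\psi^0$ is the Karush–Kuhn–Tucker (KKT) reformulation of (P). Minimizing $\psi^t$ with $t>0$ is its Scholtes relaxation [14].

Benchouk, Jolaoso, Nachi and Zemkoho introduced this relaxation of (P) in [1]. In [2] they compared it with those of Lin and Fukushima (LF), Kadrani, Dussault and Benchakroun (KDB), Steffensen and Ulbrich (SU), and Kanzow and Schwartz (KS). Their convergence theorems require semicontinuity assumptions. They also require $(y,u)$ to be a *global* maximizer of the nonconvex inner problem, even in the definition of a stationary point. Their computations replace this requirement by feasibility and solve the resulting square system, smoothed with a parameter $\epsilon$. It was left open whether that system has solutions and whether its solutions reflect the follower's worst response.

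We answer both questions. Under (H1)–(H6), there are $C,\theta>0$ such that the Scholtes system has the following properties for all $t\in(0,1]$ and $\epsilon\in[0,1]$:

1. It has a solution.
2. Every solution satisfies $\varphi_p(x)\le F(x,y)+C(t+\epsilon)^\theta$.
3. The least value of $F$ over its solutions is within $C(t+\epsilon)^\theta$ of $\varphi^*$.

Moreover, every strict local minimizer of the lower semicontinuous hull of $\varphi_p$ is a limit of solutions. In contrast, the SU system can be unsolvable. The LF, KDB and KS systems can return the leader's worst decision together with a value below $\varphi^*$ by a fixed amount. This separation agrees with the better behavior of the Scholtes scheme observed in [2], although the stationarity theory there favors KDB and KS.

Approximating $\varphi^*$ through nearly optimal follower responses is classical [10, 16]. Under (H6), single-level reformulations and smooth approximations have been developed in [3, 9, 12, 15, 17]. They compare $f(x,y)$ with the value $f(x,z)$ at a second copy of the follower's variable. This makes the inner problem convex, so that its first-order conditions are sufficient. To pass to such conditions, the exact reformulations need a constraint qualification for this description of $S(x)$. The scheme of [12] calls for approximate global solutions of complementarity-constrained programs, and the stationarity analysis of [3] uses inner semicontinuity of $S$ and an error bound.

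The Scholtes inner problem has no such convexity. For every small $t$, it can have local maximizers whose values lie below $\varphi^*$ by a fixed amount (Example 3.1). Our main observation is that the *leader's* stationarity equation eliminates these points.

Section 2 collects the tools. Section 3 introduces the five systems and establishes solvability of the Scholtes system. Section 4 contains the main theorem and its consequences, and Section 5 gives the counterexamples. The more technical proofs are in the appendices.

## 2 Preliminaries

The letter $C$ denotes positive constants that depend only on the problem data. We write $\operatorname{cl}\varphi_p$ for the lower semicontinuous hull of $\varphi_p$ on $X$. MFCQ at $x$ means that

$$
\alpha\ge0,\quad\alpha^\top G(x)=0,\quad\nabla G(x)^\top\alpha=0\quad\Longrightarrow\quad\alpha=0 .
$$

Equivalently, some direction has negative inner product with every active gradient. Hence $X^\circ:=\{x\mid G(x)<0\}$ is dense in $X$.

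**Lemma 2.1.**

(a) *There are a closed ball $B$ and $\sigma>0$ such that, for each $x\in X$, we have $Y(x)\subset B$ and $\max_ig_i(x,\hat y)\le-\sigma$ for some $\hat y$.*

(b) *$\|d\|\le C\max_i(-\nabla_yg_i(x,y)^\top d)$ for all $x\in X$, $y\in Y(x)$ and $d\in\mathbb R^m$.*

(c) *If $x\in X$ and $(y,u)\in\mathcal D^t(x)$, then $f(x,y)\le\min_{Y(x)}f(x,\cdot)+qt$.*

(d) *The set $\{(x,y,u)\mid x\in X,\ (y,u)\in\mathcal D^1(x)\}$ is compact. The function $(t,x)\mapsto\psi^t(x)$ is upper semicontinuous on $[0,1]\times X$, and $\psi^0=\varphi_p$.*

*Proof.* Let $y^0$ be a Slater point at $x^0\in X$. By (H4) and continuity, there is $\sigma_0>0$ such that, for all $x\in X$ near $x^0$ and all $d$,

$$
\max_ig_i(x,y^0)\le-\sigma_0,\qquad\max_i\nabla_yg_i(x,y^0)^\top d\ge\sigma_0\|d\|.
$$

Convexity gives $\sigma_0\|y-y^0\|\le\max_i(-g_i(x,y^0))$ for $y\in Y(x)$. A finite cover of $X$ yields (a). The graph of $Y$ over $X$ is therefore compact, and (b) follows from (H4).

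If $(y,u)\in\mathcal D^t(x)$, then $y$ minimizes $L(x,\cdot,u)$, so that

$$
f(x,y)-qt\le L(x,y,u)\le f(x,z)+u^\top g(x,z)\qquad\text{for all }z .
$$

Taking $z\in S(x)$ proves (c). Taking $z=\hat y$ bounds $\sigma\|u\|_1$ for $t\le 1$. This gives the compactness in (d), and with it the upper semicontinuity. Finally, $\psi^0=\varphi_p$ by (H2). ∎

By *definable* we mean definable in the o-minimal structure $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and the restrictions of real analytic functions to compact boxes, and it is closed under first-order definitions. Under (H5), the data and their derivatives are definable on $X\times B$. We use two standard facts [4, 5].

- **(D1)** A definable set-valued mapping with nonempty values has a definable selection.
- **(D2)** Near $0$, a definable function $c:(0,1)\to\mathbb R$ is either zero or a convergent Puiseux series $\sum_{k\ge k_0}c_k\tau^{k/l}$, with $k_0\in\mathbb Z$, $l\in\mathbb N$ and $c_{k_0}\neq0$.

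In the second case of (D2), $\tau\dot c(\tau)/c(\tau)\to k_0/l$ as $\tau\downarrow0$. If $c$ is bounded, then $c(\tau)-c(0^+)$ and $\tau\dot c(\tau)$ are $O(\tau^\theta)$ for some $\theta>0$.

We also need a Bernstein-type inequality, which is proved in Appendix A.

**Lemma 2.2.** *Under (H5), there is $\kappa>0$ such that, for all $h\in\{f,g_1,\dots,g_q\}$, $x\in X$ and $y,z\in B$,*

$$
(z-y)^\top\nabla^2_{yy}h(x,y)(z-y)\le\kappa\left[h(x,z)-h(x,y)-\nabla_yh(x,y)^\top(z-y)\right].
$$

For data that are quadratic in $y$, one can take $\kappa=2$.

## 3 Relaxation schemes and their stationarity systems

Each relaxation $\mathcal R$ in [2, 7] replaces the $i$-th complementarity condition by $\phi^t_{\mathcal R}(u_i,s_i)\le0$. For scalars $u$ and $s$, the functions are as follows.

| $\mathcal R$ | components of $\phi^t_{\mathcal R}(u,s)$ |
|---|---|
| S | $-s,\quad -u,\quad us-t$ |
| LF | $us-t^2,\quad t^2-(u+t)(s+t)$ |
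| KDB | $-s-t,\quad -u-t,\quad (u-t)(s-t)$ |
| SU | $-s,\quad -u,\quad u+s-t\,\vartheta((u-s)/t)$ |
| KS | $-s,\quad -u,\quad \varphi_{\rm KS}(u-t,s-t)$ |

Here $\vartheta$ is a convex $C^2$ function equal to $|\cdot|$ outside $(-1,1)$. The value $\varphi_{\rm KS}(a,b)$ is $ab$ if $a+b\ge0$ and $-(a^2+b^2)/2$ otherwise.

The Lagrangian of the relaxed min-max problem is

$$
\Lambda:=F(x,y)+\alpha^\top G(x)-\beta^\top\mathcal L(x,y,u)-\sum_{i=1}^q\nu_i^\top\phi^t_{\mathcal R}(u_i,s_i).
$$

We call the components of $-G$ and $-\phi^t_{\mathcal R}$ *slacks*. For $\epsilon\ge0$, the *stationarity system* consists of $\nabla_{x,y,u}\Lambda=0$, $\mathcal L=0$ and, for each slack $c$ with multiplier $\nu$, the smoothed Fischer–Burmeister equation

$$
\sqrt{\nu^2+c^2+2\epsilon}-\nu-c=0,\qquad\text{that is,}\qquad \nu\ge0,\quad c\ge0,\quad\nu c=\epsilon. \tag{3.1}
$$

We write this square system as $\Psi^{\epsilon,t}_{\mathcal R}(\zeta)=0$ and denote its solution set by $Z_{\mathcal R}(t,\epsilon)$. It is the system of [2, Section 5], with all signs fixed by the Lagrangian and by (3.1).

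For $\mathcal R=\rm S$ we drop the subscript and write $\zeta=(x,y,u,\alpha,\beta,\gamma,\mu,\delta)$. Put

$$
H:=\nabla^2_{yy}L(x,y,u),\qquad a_i:=\delta_iu_i-\gamma_i,\qquad b_i:=\delta_is_i-\mu_i .
$$

Then $\zeta\in Z(t,\epsilon)$ means that $x\in X$, $(y,u)\in\mathcal D^t(x)$, $\alpha,\gamma,\mu,\delta\ge0$, and

$$
\nabla_xF+\nabla G^\top\alpha-\nabla_x\mathcal L^\top\beta+\nabla_xg^\top a=0, \tag{3.2}
$$

$$
\nabla_yF=H\beta-\nabla_yg^\top a,\qquad b=-\nabla_yg\,\beta, \tag{3.3}
$$

$$
-\alpha_jG_j=\gamma_is_i=\mu_iu_i=\delta_i(t-u_is_i)=\epsilon\qquad\forall i,j. \tag{3.4}
$$

We refer to (3.2) as the *leader's equation*. The matrix $H$ is positive semidefinite. From now on, $t\in(0,1]$ and $\epsilon\in[0,1]$.

**Definition 3.1.** Let $x\in X$ and $(y,u)\in\mathcal D^t(x)$. A triple $(\beta,a,b)$ is *admissible* if it satisfies (3.3) and each index $i$ is of one of two types:

- (I) $a_i\le0$, $b_i\le0$ and $a_is_i\ge-2\epsilon$;
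- (II) $(a_i,b_i)=\lambda_i(u_i,s_i)$ for some $\lambda_i>0$, and $u_is_i\ge t/4$.

We denote by $\ell$ the largest $\lambda_i$ of type (II), with $\ell:=0$ if there is none.

The next result, proved in Appendix B, replaces the constraint qualifications used in [1, 2].

**Proposition 3.1.**

(a) *Every admissible triple satisfies*

$$
\|\beta\|+\beta^\top H\beta+a^\top b\le C\ell,\qquad t\ell\le C,\qquad\|a\|\le C(1+\ell).
$$

*If $\nabla_yF(x,y)=0$ and $\epsilon=0$, then $\ell=0$ and $(\beta,a,b)=0$.*

(b) *The triple of any $\zeta\in Z(t,\epsilon)$ is admissible, and $\ell\le\|\delta\|_\infty\le C/t$. If $\epsilon=0$, then $\ell=\|\delta\|_\infty$.*

(c) *For each $t$, the set $\mathcal Z_t:=\{(\epsilon,\zeta)\mid\epsilon\in[0,1],\ \zeta\in Z(t,\epsilon)\}$ is compact.*

Define

$$
v(t,\epsilon):=\min\{F(x,y)\mid\zeta\in Z(t,\epsilon)\}.
$$

Solvability does not follow by minimizing $\psi^t$, because the optimality condition at a minimizer generally involves a convex combination of several inner maximizers. We obtain it by a topological argument in Appendix C. Neither (H5) nor (H6) is needed.

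**Theorem 3.1.** *The set $Z(t,\epsilon)$ is nonempty. For every $x^0\in X^\circ$,*

$$
v(t,\epsilon)\le\psi^t(x^0)+\epsilon\Big(C+2q\log\frac1\epsilon-\sum_{j=1}^p\log(-G_j(x^0))\Big), \tag{3.5}
$$

*where the last term is $0$ for $\epsilon=0$. Consequently, $\limsup_{(t,\epsilon)\to0}v(t,\epsilon)\le\varphi^*$.*

The opposite estimate cannot be derived from the inner problem alone.

**Example 3.1.** Let $X=[0,1]$, let $Y(x)=[0,1]^3$ be described by its six bounds, and take

$$
f(x,y)=\tfrac x2(y_1+y_2+y_3-1)^2,\qquad F(x,y)=7y_1+5y_2+5y_3 .
$$

Then (H1)–(H6) hold and $\varphi^*=7$. For $t<2/25$, set $x=25t/2$ and $y=(\frac25,\frac25,\frac25)$. Let $u_i=5t/2$ for the lower bounds and $u_i=0$ for the upper bounds.

This point is a local maximizer of $F$ on $\mathcal D^t(x)$. To see this, put $w=y_1+y_2+y_3-1$. Nearby feasible points satisfy $y_iw\le2/25$ for each $i$, and summing gives $w\le1/5$. Hence $F\le5+5w+4/(25w)$, and this bound is increasing near $w=1/5$, where it equals $34/5$.

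The inner KKT conditions hold with $\beta=\frac4{175t}(15,1,1)$, $\gamma=0$, $\delta_i=5\beta_i/2$ for the lower bounds, and $\mu_i=\beta_i$ for the upper bounds. Thus, for every small $t$, there is an inner local maximizer of value $34/5<\varphi^*$. It violates only the leader's equation, with residual $68/(875t)$. ∎

## 4 Method and convergence analysis

Hypotheses (H1)–(H6) hold throughout this section. We study the Scholtes method in its equation-solving form from [2], letting the smoothing parameter tend to zero as well.

> **Algorithm 1.**
> **Step 0.** Choose $t_k\in(0,1]$ and $\epsilon_k\in[0,1]$ with $(t_k,\epsilon_k)\to0$, and set $k:=0$.
> **Step 1.** Find a solution $\zeta^k$ of $\Psi^{\epsilon_k,t_k}(\zeta)=0$. If several are found, keep one with the least value of $F$.
> **Step 2.** Increase $k$ by one and return to Step 1.

Step 1 is well defined by Theorem 3.1. No relation between $t_k$ and $\epsilon_k$ is imposed.

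**Theorem 4.1.** *There are $C,\theta>0$ such that the following hold for all $t\in(0,1]$ and $\epsilon\in[0,1]$.*

(a) *$Z(t,\epsilon)$ is nonempty and compact.*

(b) *For every $\zeta\in Z(t,\epsilon)$, the response $y$ is feasible and $qt$-optimal for the follower, and*

$$
\varphi_p(x')\le F(x,y)+C(t+\epsilon)^\theta\qquad\text{for all }x'\in X\text{ with }\|x'-x\|\le t .
$$

(c) *$|v(t,\epsilon)-\varphi^*|\le C(t+\epsilon)^\theta$. Every solution attaining $v(t,\epsilon)$ satisfies $\varphi_p(x)\le\varphi^*+C(t+\epsilon)^\theta$.*

The neighborhood in (b) matters because $\varphi_p$ can jump: the guarantee survives errors of size $t$ in the decision.

The proof has two steps. The first bounds the worst-case cost in terms of the multipliers.

**Proposition 4.1.** *Let $\zeta\in Z(t,\epsilon)$ and $\eta\ge0$, and put $\Delta:=qt+\eta(1+\|u\|_1)$. If $z\in B$ satisfies $\max_ig_i(x,z)\le\eta$ and $f(x,z)\le f(x,y)+\eta$, then*

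$$
F(x,z)\le F(x,y)+q\epsilon+\Delta\|\delta\|_\infty+\eta\|\gamma\|_1+\sqrt{\kappa\Delta\,\beta^\top H\beta}. \tag{4.1}
$$

*Proof.* Let $d:=z-y$ and $\rho_i:=\eta+s_i-\nabla_yg_i^\top d$. By convexity, $\rho_i\ge\eta-g_i(x,z)\ge0$. Since $\mathcal L=0$ and $\nabla_yf^\top d\le f(x,z)-f(x,y)\le\eta$,

$$
\sum_iu_i\rho_i=\eta\|u\|_1+u^\top s+\nabla_yf^\top d\le\Delta .
$$

Using (H6), (3.3) and $\gamma_is_i=\epsilon$, we obtain

$$
\begin{aligned}
F(x,z)-F(x,y)\le\nabla_yF^\top d&=\beta^\top Hd+\sum_i(\delta_iu_i-\gamma_i)(\rho_i-s_i-\eta)\\
&\le\beta^\top Hd+\Delta\|\delta\|_\infty+q\epsilon+\eta\|\gamma\|_1 .
\end{aligned}
$$

Lemma 2.2, together with $u\ge0$ and $\mathcal L=0$, gives

$$
d^\top Hd\le\kappa\,[L(x,z,u)-L(x,y,u)]\le\kappa\Delta .
$$

The Cauchy–Schwarz inequality for $H$ completes the proof. ∎

**Remark 4.1.** With $\eta=0$, (4.1) becomes the a posteriori bound

$$
\varphi_p(x)\le F(x,y)+q\epsilon+qt\|\delta\|_\infty+\sqrt{\kappa qt\,\beta^\top H\beta}.
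$$

If $f$ and $g$ are affine or quadratic in $y$, its right-hand side can be evaluated directly from $\zeta$.

Proposition 3.1 only shows that $t\|\delta\|$ is bounded, and at the points of Example 3.1 this quantity is a positive constant. The second step shows that it tends to zero once the leader's equation is imposed. We differentiate along a definable curve, as is customary in the study of Łojasiewicz inequalities [8].

**Proposition 4.2.** *There are $C,\theta_0>0$ such that $t\|\delta\|_1\le C(t+\epsilon)^{\theta_0}$ for all $\zeta\in Z(t,\epsilon)$.*

*Proof.* For $\tau\in(0,1)$, let

$$
e(\tau):=\sup\{t\|\delta\|_1\mid t>0,\ \epsilon\ge0,\ t+\epsilon=\tau,\ \zeta\in Z(t,\epsilon)\}.
$$

This function is definable, and it is finite by Theorem 3.1 and Proposition 3.1(b). By (D1), there is a definable curve $\tau\mapsto(t,\epsilon,\zeta)$ with $t+\epsilon=\tau$, $\zeta\in Z(t,\epsilon)$ and $t\|\delta\|_1\ge e(\tau)/2$. By (D2), it is differentiable for small $\tau$.

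Multiply $\nabla_{x,y,u}\Lambda=0$ by $(\dot x,\dot y,\dot u)$. Since $\mathcal L$ vanishes along the curve, the result is

$$
\dot t\,\|\delta\|_1=\frac{dF}{d\tau}-\sum_j\alpha_j\frac{d(-G_j)}{d\tau}+\sum_i\Big(\gamma_i\dot s_i+\mu_i\dot u_i+\delta_i\frac{d(t-u_is_i)}{d\tau}\Big). \tag{4.2}
$$

Each term in the two sums has the form $\pm\nu\dot c$, where $c$ is a slack and $\nu c=\epsilon$. By (D2), $\tau\dot c=O(c)$, including the case where $c$ vanishes near $0$. Hence $\tau\nu\dot c=O(\epsilon)=O(\tau)$.

Because $F$ is bounded along the curve, $\tau\,dF/d\tau=O(\tau^{\theta_0})$ for some $\theta_0\in(0,1]$. Because $0<t\le\tau$, the leading Puiseux exponent of $t$ is at least one, so $\tau\dot t\ge t/2$ for small $\tau$.

Multiplying (4.2) by $\tau$ now gives $t\|\delta\|_1=O(\tau^{\theta_0})$ along the curve. Hence $e(\tau)=O(\tau^{\theta_0})$. When $t+\epsilon$ is bounded away from zero, the claim follows from Proposition 3.1(b). ∎

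*Proof of Theorem 4.1.* Part (a) follows from Theorem 3.1 and Proposition 3.1(c). The first assertion of (b) is Lemma 2.1(c).

Let $x'\in X$ with $\|x'-x\|\le t$, and choose $(z,u')\in\mathcal D^0(x')$ with $F(x',z)=\varphi_p(x')$. The data are Lipschitz on $X\times B$, and $u'$ is uniformly bounded. Therefore $\max_ig_i(x,z)\le Ct$ and

$$
f(x',z)=L(x',z,u')\le L(x',y,u')\le f(x',y)+Ct .
$$

So Proposition 4.1 applies with $\eta=Ct$, and then $\Delta\le Ct$. By Proposition 3.1 and $\gamma_i=\delta_iu_i-a_i$,

$$
\beta^\top H\beta\le C\|\delta\|_\infty,\qquad\|\gamma\|_1\le C(1+\|\delta\|_\infty).
$$

It follows that

$$
\varphi_p(x')\le F(x,z)+Ct\le F(x,y)+C\Big(t+\epsilon+t\|\delta\|_\infty+\sqrt{t\|\delta\|_\infty}\Big).
$$

Proposition 4.2 yields (b).

Taking $x'=x$ gives $v(t,\epsilon)\ge\varphi^*-C(t+\epsilon)^\theta$. For the other direction, consider

$$
\tau\mapsto\sup_{t+\epsilon=\tau}\max\{v(t,\epsilon)-\varphi^*,0\}.
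$$

This function is bounded and definable, and it tends to $0$ by Theorem 3.1. By (D2), it is $O(\tau^\theta)$ after decreasing $\theta$. This proves the first assertion of (c), and the second follows from it and (b). ∎

We next describe the limits of Algorithm 1, starting with global solutions.

**Theorem 4.2.** *Any sequence $(x^k,y^k)$ generated by Algorithm 1 is bounded, and each cluster point $(\bar x,\bar y)$ satisfies*

$$
\bar y\in S(\bar x),\qquad\operatorname{cl}\varphi_p(\bar x)\le F(\bar x,\bar y)\le\varphi_p(\bar x).
$$

*If $F(x^k,y^k)-v(t_k,\epsilon_k)\to0$, then $\varphi_p(x^k)\to\varphi^*$ and $\bar x$ minimizes $\operatorname{cl}\varphi_p$ on $X$.*

*Proof.* Lemma 2.1(d) gives boundedness and $(\bar y,\bar u)\in\mathcal D^0(\bar x)$ for some $\bar u$. Hence $\bar y\in S(\bar x)$ and $F(\bar x,\bar y)\le\varphi_p(\bar x)$. The other assertions follow by passing to the limit in Theorem 4.1(b) and (c). ∎

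If $\varphi_p$ happens to be lower semicontinuous at $\bar x$, then $\bar y$ is thus a worst response to $\bar x$, although Step 1 never asks for one. Local solutions are also represented in the system.

**Theorem 4.3.** *Let $\bar x$ be a strict local minimizer of $\operatorname{cl}\varphi_p$ on $X$, and let $(t_k,\epsilon_k)\to0$. Then there are $\zeta^k\in Z(t_k,\epsilon_k)$ such that $x^k\to\bar x$ and both $F(x^k,y^k)$ and $\varphi_p(x^k)$ tend to $\operatorname{cl}\varphi_p(\bar x)$.*

*Proof.* For small $r>0$, add the semialgebraic $C^2$ constraint

$$
G_{p+1}(x):=\big(\max\{0,\ 2\|x-\bar x\|^2/r^2-1\}\big)^3-1\le0 .
$$

The feasible set becomes $X_r:=\{x\in X\mid\|x-\bar x\|\le r\}$, on which $\bar x$ is the only minimizer of $\operatorname{cl}\varphi_p$.

We check MFCQ at $x\in X_r$ with $\|x-\bar x\|=r$. Let $e$ be a unit MFCQ direction at $\bar x$, and put $d:=(\bar x-x)/r+e/2$. Then $\nabla G_{p+1}(x)^\top d<0$. For small $r$, any $j\le p$ that is active at $x$ is also active at $\bar x$. Hence $\nabla G_j(x)^\top(\bar x-x)=O(r^2)$, and

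$$
\nabla G_j(x)^\top d=\tfrac12\nabla G_j(\bar x)^\top e+O(r)<0 .
$$

Theorem 4.1 therefore applies on $X_r$, where the infimum of $\varphi_p$ is $\operatorname{cl}\varphi_p(\bar x)$. For least-value solutions of the enlarged system, both $F(x^k,y^k)$ and $\varphi_p(x^k)$ tend to this value. It follows that $x^k\to\bar x$. Thus $\nabla G_{p+1}(x^k)=0$ for large $k$, and deleting $\alpha^k_{p+1}$ gives a point of $Z(t_k,\epsilon_k)$. ∎

Finally, Step 1 need not be carried out exactly.

**Theorem 4.4.** *There are $N,\bar t>0$ such that, for $t\le\bar t$ and $\epsilon\in[0,1]$, every $\zeta$ with $(x,y)\in X\times B$ and $\|\Psi^{\epsilon,t}(\zeta)\|\le t^N$ satisfies*

$$
\varphi_p(x)\le F(x,y)+C(t+\epsilon)^\theta .
$$

*Proof.* Fix $t$. We first show that any sequence $(\epsilon_k,\zeta^k)$ with $\epsilon_k\in[0,1]$, $(x^k,y^k)\in X\times B$ and $\Psi^{\epsilon_k,t}(\zeta^k)\to0$ is bounded. We pass to subsequences as needed.

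If the left-hand side of the equation in (3.1) equals $r$, then

$$
\nu+r\ge0,\qquad c+r\ge0,\qquad(\nu+r)(c+r)=\epsilon+r^2/2 .
$$

So the slacks and their multipliers are asymptotically nonnegative, and a slack tends to zero whenever its multiplier tends to infinity.

If $\|u^k\|\to\infty$, normalization gives a nonzero $\bar u\ge0$ with $\nabla_yg^\top\bar u=0$ and $\bar u^\top g=0$ at a limit point $(x,y)$. The convex function $\bar u^\top g(x,\cdot)$ then has minimum $0$, contradicting (H2).

If $\|(\alpha^k,\beta^k,\gamma^k,\mu^k,\delta^k)\|\to\infty$, normalization gives a solution of the system for $F\equiv0$ and $\epsilon=0$ with a nonzero multiplier vector. Proposition 3.1(a),(b) force $\beta$, $\gamma$, $\mu$ and $\delta$ to vanish, and MFCQ then forces $\alpha=0$. This is again a contradiction.

The sequence is thus bounded, and its cluster points lie in $\mathcal Z_t$. Consequently,

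$$
r(t):=\inf\{\|\Psi^{\epsilon,t}(\zeta)\|\mid\epsilon\in[0,1],\ (x,y)\in X\times B,\ \operatorname{dist}((\epsilon,\zeta),\mathcal Z_t)\ge t\}
$$

is positive. It is also definable, so (D2) gives $r(t)>t^N$ for some $N$ and all small $t$. A point as in the statement therefore lies within distance $t$ of some $(\epsilon',\zeta')\in\mathcal Z_t$. Apply Theorem 4.1(b) to $\zeta'$ and use the Lipschitz continuity of $F$. ∎

**Remark 4.2.** An arbitrary solution provides a valid bound for its own decision, but that decision need not be optimal. Finding a least-value solution remains a global task. Theorem 4.1 ensures that such a solution exists and that comparing solutions by their values of $F$ is asymptotically safe.

## 5 Comparison of the relaxations

All examples in this section use $X=[0,1]$ with $G(x)=(-x,x-1)$, and $\epsilon=0$. Multipliers that are not specified are zero.

### 5.1 Problems satisfying the assumptions

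**Theorem 5.1.** *There are problems with polynomial data satisfying (H1)–(H6) for which, for all small $t$:*

(a) *for $\mathcal R\in\{\rm LF,KDB,KS\}$, some point of $Z_{\mathcal R}(t,0)$ has $x\in\operatorname{argmax}_X\varphi_p$ and $F(x,y)=\varphi^*-\frac12+O(t)$;*

(b) *$Z_{\rm SU}(t,0)$ is empty;*

(c) *for $\mathcal R\in\{\rm KDB,KS\}$, every point of $Z_{\mathcal R}(t,0)$ has $F(x,y)\ge\varphi^*+1-t$.*

*Proof.* (a) Take $f\equiv0$ and

$$
g=\big(-y_1,\ -y_2,\ 2(y_1+y_2-1),\ -y_1-y_2-1\big),\qquad F=x\big(y_1-8y_2-\tfrac12\big).
$$

Then $\varphi_p(x)=x/2$ and $\varphi^*=0$. The point $x=1$ is the worst pessimistic decision, and it is the optimal optimistic one. The equation $\mathcal L=0$ reads $u_1=u_2=2u_3-u_4$. At $x=1$ and $y=O(t)$, the leader's equation holds with $\alpha_2=\frac12+O(t)$. It remains to find inner KKT points with $y=O(t)$.

For KS take $y=(t,0)$, and for KDB take $y=(t,-t)$. In both cases let $u=(2t,2t,t,0)$. These points are feasible. The KKT conditions hold with multiplier $1/t$ for $(u_1-t)(s_1-t)\le0$ and multiplier $8$ for the lower bound on $s_2$.

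For LF, substitute $y=tY$ and $u=tU$, and eliminate $U_1=U_2=2U_3-U_4$. After positive rescaling, four of the eight constraints are

$$
U_1Y_1-1\le0,\qquad1-(U_2+1)(Y_2+1)\le0,\qquad U_3s_3-t\le0,\qquad t-(U_4+1)(s_4+t)\le0,
$$

where $s_3=2-2t(Y_1+Y_2)$ and $s_4=1+t(Y_1+Y_2)$. At $t=0$ they are active at $(Y_1,Y_2,U_3,U_4)=(1,-\frac12,0,-1)$. The other four rescaled constraints take the values $-3,-\frac32,-2,-1$ there. The active gradients are

$$
(1,0,2,-1),\qquad(0,-2,-1,\tfrac12),\qquad(0,0,2,0),\qquad(0,0,0,-1).
$$

They are linearly independent, and their combination with weights $1,4,1,1$ is the rescaled objective gradient $(1,-8,0,0)$. By the implicit function theorem, this vertex persists with positive multipliers for small $t>0$. The stationarity equations for $u_1$ and $u_2$ determine $\beta$.

(b) Take $f=y^4$, $g=(-1-y,y-1)$ and $F=y$, and let $t<1$. SU-feasibility implies $u_i+s_i\le\max\{t,|u_i-s_i|\}$, so $s_i>t$ forces $u_i=0$. The equation $4y^3-u_1+u_2=0$ then leaves only $y=0$ and $u=0$. Near this point, the active relaxation constraints $-u_i\le0$ and $2u_i\le0$ do not involve $y$. Since also $\nabla_y\mathcal L=0$ there, we get $\nabla_y\Lambda=1\ne0$.

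(c) Take $f=xy$, $g=(-y,y-1)$ and $F=x+y$, a variant of [1, Example 3.2]. Then $\varphi_p(0)=1$ and $\varphi_p(x)=x$ for $x>0$, so $\varphi^*=0$ is not attained.

Suppose that a solution has $y<1-t$. Then $u_2\le t$, and the active constraints of index $2$ have zero derivative in $y$. The equation $\nabla_y\Lambda=0$ therefore requires $s_1=t$ and $u_1>t$. The $u_1$-equation then gives $\beta=0$. Since $x=u_1-u_2>0$, the leader's equation reads $1+\alpha_2=0$, which is impossible. ∎

On the problem in (c), the Scholtes system has the solution $x=y=\sqrt t$, $u=(\sqrt t,0)$, $\beta=\mu_2=1$, $\delta_1=1/\sqrt t$. It approaches the discontinuity from the safe side.

The problem in (b), with $f=y^{2k}$, shows that $\theta$ must depend on the data. Here (3.3) reads $1=H\beta+a_1-a_2$ and $b=(\beta,-\beta)$. If $\beta\le0$, then $a_1\le0$ and so $\gamma_2>0$. This gives $y=1$ and $u_1s_1\ge4k>t$, which is infeasible. Hence $\beta>0$, which forces $u_2=0$ and $2ky^{2k-1}(1+y)=t$. Thus $v(t,0)-\varphi^*\sim(t/2k)^{1/(2k-1)}$.

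### 5.2 Problems violating one assumption

None of (H4), (H5) and (H6) can be omitted from Theorem 4.1.

**Example 5.1.** Let $f\equiv0$, $g=y^2-1$ and $F=y$. The feasible set is bounded, but (H4) fails. The point $y=0$, $u=t/2$, $\beta=1/t$ solves the Scholtes system with $F=0<1=\varphi^*$. Adding redundant bounds on $y$ restores Theorem 4.1. ∎

**Example 5.2.** Let $f\equiv0$, $g=(-1-y,y-1)$ and $F=y^2$, so that (H6) fails. The point $y=0$, $u=0$ solves the system with $F=0<1=\varphi^*$. ∎

**Example 5.3.** Analyticity of $f$ cannot be weakened to $C^\infty$ smoothness. Let $Y(x)=[-1,1]^2$ be described by its bounds, and let $F=y_1+2y_2$. Put $\chi(r):=\int_0^re^{-1/w}\,dw$ for $r>0$ and $\chi(r):=0$ otherwise. For $k\ge1$, define

$$
\eta_k:=10^{-k},\qquad A_k(y):=y_2+\eta_k\Big(\sqrt{(y_1+y_2)^2+\eta_k^6}-3\Big),\qquad h_k:=\chi\circ A_k .
$$

Each $h_k$ is nonnegative, convex and $C^\infty$, and vanishes at $(0,0)$ and $(1,0)$. Consider the segment

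$$
J_k:=\{y\mid y_1+y_2=0,\ \eta_k/2\le A_k(y)\le2\eta_k\}.
$$

On it, $0<y_2<5\eta_k$, and the functions $h_j$ with $j<k$ vanish in a neighborhood of it.

Let $E[h]:=\partial_{22}h+\partial_2h/(1+y_2)-2\partial_{12}h$. On $J_k$ we have $\partial_1h_k=0$, $\partial_2h_k>0$, $\partial_{12}h_k>0$ and

$$
E[h_k]=\chi'(A_k)\big(A_k^{-2}+(1+y_2)^{-1}-\eta_k^{-2}\big).
$$

Thus $h=h_k$ has three properties: $2|\partial_1h|<\partial_2h$ on $J_k$; $\partial_{12}h>0$ on $J_k$; and $E[h]$ has strictly opposite signs at the endpoints of $J_k$. They persist under positive scaling and small $C^2$ perturbations.

Choose $c_k>0$ inductively, decreasing so fast that $f:=\sum_kc_kh_k$ converges in $C^\infty(\mathbb R^2)$ and has these properties on every $J_k$. Then $f$ is convex, and $\varphi^*\ge F(1,0)=1$.

Pick $y^k\in J_k$ with $E[f](y^k)=0$, and set $t_k:=(1+y_2^k)\partial_2f(y^k)$. Let the components of $u$ for the lower and upper bounds on $y_j$ be the positive and negative parts of $\partial_jf(y^k)$. Take $\beta=(0,1/\partial_{12}f(y^k))$, with $\delta=\beta_2/(1+y^k_2)$ for the lower bound on $y_2$ and $\mu=\beta_2$ for its upper bound. Then (3.2)–(3.4) hold at $t=t_k$ for any $x\in X$. Since $y^k\to0$ and $\nabla f(0)=0$, we have $t_k\to0$ and $F(y^k)\to0<\varphi^*$. ∎

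## A Proof of Lemma 2.2

We use the Bautin ideal argument; see [6]. For $\pi=(x,y,z)$, put

$$
k(\pi,\tau):=(z-y)^\top\nabla^2_{yy}h\big(x,y+\tau(z-y)\big)(z-y).
$$

This function is analytic, and it is nonnegative when $x\in X$. The claim is that

$$
k(\pi,0)\le\kappa\int_0^1(1-\tau)k(\pi,\tau)\,d\tau\qquad\text{on }X\times B\times B .
$$

By compactness, it suffices to prove this near a fixed $\pi_0$.

Let $\mathcal O$ and $\mathcal O'$ be the rings of real analytic germs at $\pi_0$ and $(\pi_0,0)$. Both are Noetherian local rings. Expand $k=\sum_jc_j(\pi)\tau^j$. The ideal $I\subset\mathcal O$ generated by all the $c_j$ is generated by $c_0,\dots,c_K$ for some $K$. Write

$$
k=\sum_{j\le K}c_j\tau^j+\tau^{K+1}R .
$$

Then $R\in I\mathcal O'+\tau^l\mathcal O'$ for every $l$. Krull's intersection theorem gives $R\in I\mathcal O'$. With $c(\pi):=\max_{j\le K}|c_j(\pi)|$, it follows that $|R(\pi,\tau)|\le Mc(\pi)$ near $(\pi_0,0)$ for some $M$.

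All norms on polynomials of degree at most $K$ are equivalent. Hence there is $m_K>0$ such that, for small $r>0$ and $\pi$ near $\pi_0$,

$$
\int_0^r|k(\pi,\tau)|\,d\tau\ge(m_K-Mr)\,r^{K+1}c(\pi).
$$

Fix such an $r\le1/2$ with $Mr\le m_K/2$. For $x\in X$, we have $c(\pi)\ge k(\pi,0)$ and $k\ge0$. Therefore

$$
\int_0^1(1-\tau)k(\pi,\tau)\,d\tau\ge\tfrac14m_Kr^{K+1}k(\pi,0). \qquad ∎
$$

## B Proof of Proposition 3.1

By Lemma 2.1, $u$, $s$, $H$ and the first derivatives of the data are uniformly bounded.

**(a)** Both types of indices satisfy $b_i\le C\ell$, so Lemma 2.1(b) gives $\|\beta\|\le C\ell$. Multiplying (3.3) by $\beta$ yields

$$
\beta^\top\nabla_yF=\beta^\top H\beta+\sum_ia_ib_i. \tag{B.1}
$$

Every term on the right is nonnegative, and $\sum_ia_ib_i\ge t\ell^2/4$. Thus $\beta^\top H\beta+a^\top b\le C\ell$ and $t\ell\le C$.

Let $d:=\hat y-y$, with $\hat y$ from Lemma 2.1(a). Convexity gives $-\nabla_yg_i^\top d\ge\sigma-s_i$. For an index of type (I), it follows that

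$$
a_i(-\nabla_yg_i^\top d)\le a_i(\sigma-s_i)\le-\sigma|a_i|+2\epsilon .
$$

For type (II), $|a_i|\le C\ell$. By (3.3), $\sum_ia_i(-\nabla_yg_i^\top d)=(\nabla_yF-H\beta)^\top d$. Therefore

$$
\sigma\sum_{i\text{ of type (I)}}|a_i|\le2q\epsilon+C\ell+C\|\nabla_yF\|, \tag{B.2}
$$

which proves $\|a\|\le C(1+\ell)$.

If $\nabla_yF=0$ and $\epsilon=0$, then (B.1) gives $\ell=0$. Hence $\beta=0$ and $b=0$, and (B.2) gives $a=0$.

**(b)** Let $\epsilon=0$. If $\delta_i=0$, the index $i$ is of type (I). If $\delta_i>0$, then $u_is_i=t$ and $\gamma_i=\mu_i=0$, so $i$ is of type (II) with $\lambda_i=\delta_i$.

Let $\epsilon>0$. Then $w_i:=u_is_i\in(0,t)$, and (3.4) gives

$$
(a_i,b_i)=\lambda_i(u_i,s_i),\qquad\lambda_i=\frac{\epsilon}{t-w_i}-\frac\epsilon{w_i}\le\delta_i .
$$

If $\lambda_i>0$, then $w_i>t/2$ and $i$ is of type (II). Otherwise $i$ is of type (I), because $a_is_i\ge-\gamma_is_i=-\epsilon$.

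In all cases, $t\delta_i=a_is_i+2\epsilon\le t\ell+2\le C$.

**(c)** The set $\mathcal Z_t$ is closed. On it, $(x,y,u)$ is bounded by Lemma 2.1, and $\beta,a,b,\delta$ are bounded by (a) and (b). Hence $\gamma$ and $\mu$ are bounded, and so is $\nabla G^\top\alpha$ by (3.2). We also have $|\alpha_jG_j|\le1$. If $\alpha$ were unbounded, a limit of $\alpha/\|\alpha\|$ would violate MFCQ. ∎

## C Proof of Theorem 3.1

Let $\epsilon>0$ first. We parametrize the follower's responses by weighted centers, as in interior-point theory [11]. We then use the deformation argument behind the saddle point theorem [13].

**Step 1: solutions as critical points.** For $x\in X^\circ$ and $w\in(0,t)^q$, consider

$$
y\mapsto f(x,y)-\sum_iw_i\log s_i
$$

on the bounded open convex set $\{y\mid g(x,y)<0\}$. This function tends to $+\infty$ at the boundary. With $u_i:=w_i/s_i$, its gradient is $\mathcal L(x,y,u)$ and its Hessian is

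$$
Q=H+\sum_i\frac{u_i}{s_i}\nabla_yg_i\nabla_yg_i^\top,
$$

which is positive definite by (H4). So there is a unique minimizer $y(x,w)$. It is a $C^2$ function of $(x,w)$ by the implicit function theorem, and $(y,u)\in\mathcal D^t(x)$.

Put $\widetilde F(x,w):=F(x,y(x,w))$ and

$$
\beta:=Q^{-1}\nabla_yF,\qquad\lambda_i:=-\nabla_yg_i^\top\beta/s_i,\qquad(a_i,b_i):=\lambda_i(u_i,s_i).
$$

Then (3.3) holds, and implicit differentiation gives

$$
\nabla_w\widetilde F=\lambda,\qquad\nabla_x\widetilde F=\nabla_xF-\nabla_x\mathcal L^\top\beta+\nabla_xg^\top a. \tag{C.1}
$$

For $\omega\in\mathbb R^q$, set $\xi_i:=(1+e^{-\omega_i})^{-1}$ and $w:=t\xi$. On $\Omega:=X^\circ\times\mathbb R^q$, define

$$
P(x,\omega):=\widetilde F(x,t\xi)+\epsilon\sum_i\log\big(\xi_i(1-\xi_i)\big)-\epsilon\sum_j\log(-G_j(x)).
$$

Its derivative in $\omega_i$ is

$$
r_i:=t\lambda_i\xi_i(1-\xi_i)+\epsilon(1-2\xi_i). \tag{C.2}
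$$

At a critical point of $P$, (C.2) gives $\lambda_i=\epsilon/(t-w_i)-\epsilon/w_i$. Defining $\alpha,\gamma,\mu,\delta$ by (3.4), we get $a_i=\delta_iu_i-\gamma_i$ and $b_i=\delta_is_i-\mu_i$. By (C.1), the equation $\nabla_xP=0$ is (3.2). Thus each critical point yields a point of $Z(t,\epsilon)$.

**Step 2: compactness.** Suppose that $\|r\|_\infty\le\epsilon/2$. We check that $(\beta,a,b)$ is admissible. If $\lambda_i>0$, then (C.2) gives $\xi_i>1/4$, so $i$ is of type (II). If $\lambda_i\le0$, then $i$ is of type (I), because

$$
a_is_i=t\lambda_i\xi_i\ge-\epsilon\,\frac{3/2-2\xi_i}{1-\xi_i}\ge-\frac{3\epsilon}2 .
$$

Proposition 3.1(a) and (C.1) now give

$$
\|\nabla_x\widetilde F\|\le C/t,\qquad t^2\lambda_i^2\xi_i=t\,a_ib_i\le C .
$$

If $\xi_i\notin[\frac18,\frac78]$, then (C.2) implies $|t\lambda_i\xi_i(1-\xi_i)|\ge\epsilon/4$. Squaring and using the preceding bound, we obtain

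$$
\xi_i(1-\xi_i)\ge\epsilon^2/C. \tag{C.3}
$$

This inequality holds trivially when $\xi_i\in[\frac18,\frac78]$.

Let

$$
\varrho(x):=\min_j(-G_j(x)),\qquad M:=\|(\varrho\nabla_xP,\nabla_\omega P)\| .
$$

We claim that every sequence in $\Omega$ with $M\to0$ has a subsequence converging in $\Omega$. The $\omega$-component is bounded by (C.3). Suppose that $x\to\bar x$ with $\varrho(\bar x)=0$. Since $\nabla_x\widetilde F$ is bounded, along a subsequence

$$
\varrho\nabla_xP=\varrho\nabla_x\widetilde F+\epsilon\sum_j\frac{\varrho}{-G_j}\nabla G_j\ \longrightarrow\ \epsilon\nabla G(\bar x)^\top\bar\alpha,
$$

where $\bar\alpha\ge0$, $\|\bar\alpha\|_\infty=1$ and $\bar\alpha^\top G(\bar x)=0$. This limit is nonzero by MFCQ, contradicting $M\to0$. The claim follows.

**Step 3: a critical point at the right level.** Fix $x^0\in X^\circ$ and set

$$
c:=\psi^t(x^0)-\epsilon\sum_j\log(-G_j(x^0)).
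$$

Then $P(x^0,\omega)\le c$ for all $\omega$. Suppose that $P$ has no critical point in $\{P\le c\}$. By Step 2, $M\ge m_0$ on this set for some $m_0>0$.

Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,c]$ and $0$ on $[c+1,\infty)$. Consider the locally Lipschitz vector field

$$
V:=\frac{\chi(P)}{1+M}\,\big(\varrho^2\nabla_xP,\ \nabla_\omega P\big).
$$

Along its trajectories, $\|\dot\omega\|\le1$ and $\|\dot x\|\le\varrho$, so $|\dot\varrho|\le C\varrho$ almost everywhere. Trajectories therefore remain in compact subsets of $\Omega$ on bounded time intervals, and the flow $\Theta_T$ is defined for all $T$.

Along the flow, $\dot P=\chi(P)M^2/(1+M)\ge0$, and $\dot P\ge m_0^2/(1+m_0)$ as long as $P\le c$. The function $P(\cdot,0)$ is bounded below on $X^\circ$. Hence there is $T$ with

$$
P(\Theta_T(x,0))>c\qquad\text{for all }x\in X^\circ .
$$

Let $h(x)\in X^\circ$ be the $x$-component of $\Theta_T(x,0)$. Since $P(x,0)\to\infty$ as $\varrho(x)\to0$, the map $h$ is the identity outside a compact subset of $X^\circ$. Extend it by the identity to $\mathbb R^n$.

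The map $x\mapsto x^0+x-h(x)$ is continuous and bounded, so it has a fixed point $x^*$ by Brouwer's theorem. Then $h(x^*)=x^0$, which forces $x^*\in X^\circ$. Thus $\Theta_T(x^*,0)=(x^0,\omega)$ for some $\omega$ with $P(x^0,\omega)>c$, a contradiction.

So $P$ has a critical point with $P\le c$. At this point, (C.3) and the boundedness of $G$ on $X$ give

$$
F(x,y)\le c+q\epsilon\log(C/\epsilon^2)+C\epsilon,
$$

which is (3.5).

**Step 4: passage to the limit.** For fixed $t$, let $\epsilon\downarrow0$ and use Proposition 3.1(c). This gives a point of $Z(t,0)$ with $F(x,y)\le\psi^t(x^0)$, so (3.5) also holds for $\epsilon=0$.

Finally, (3.5) and Lemma 2.1(d) give $\limsup_{(t,\epsilon)\to0}v(t,\epsilon)\le\varphi_p(x^0)$ for every $x^0\in X^\circ$. Since $\varphi_p$ is upper semicontinuous and $X^\circ$ is dense in $X$, we have $\inf_{X^\circ}\varphi_p=\varphi^*$. ∎
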